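# Minimax Planning in the Presence of Unknown Transition Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner with an imperfect model can learn where the model is wrong and avoid those transitions, without ever learning the right ones. We determine what this costs. At each of $H$ steps, the model is wrong only inside an unknown region from a known class. The state space and the real dynamics inside the region are arbitrary, and transitions are stochastic. Let $d$ be the chain length of the class, a one-sided eluder dimension. We give an algorithm whose regret over $T$ episodes, against a planner that is told the regions, is $\tilde O(\sqrt{HdT})$. The bound does not depend on the number of states or actions. It also has no log-cardinality or covering factor, which eluder dimension bounds usually pay for noise. We prove a matching lower bound for **every** class once $H\ge d$. Among planners that never discard a transition outside the regions, the lower bound holds at every horizon.

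## 1 Introduction

Lookahead search needs a model, and the available model is often wrong in places. One response is to keep the model fixed and steer the search away from its errors. CMAX (Vemula et al. 2020) penalizes transitions that it has seen fail. Uncertainty Adapted MCTS (Kohankhaki et al. 2024) learns a scalar measure of model error, the *transition uncertainty*, and uses it in each phase of the tree search.

Kohankhaki et al. compare an offline scenario, where the uncertainty is given, with an online scenario, where it must be learned. The online agent falls short of the offline one in Freeway and Breakout. They also argue from a gridworld experiment that uncertainty is easier to learn than dynamics. Their regret analysis assumes that the errors are known, so it leaves the central question open: how much reward does an agent lose by having to learn where its model is wrong?

In a deterministic world, one surprising transition proves that the model is wrong there. The agent can then discard everything that this fact implies. The number of surprises is at most the *chain length* $d$ of the class of possible error regions.

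In a stochastic world, one transition may prove nothing, and the same transition may never occur again. Evidence has to be pooled over candidate regions. The usual analysis takes a union bound over the candidates, which multiplies $d$ by a second complexity term, such as the logarithm of their number.

We show that this second factor is unnecessary, and that the first is unavoidable. For every class of regions with chain length $d$, every horizon $H\ge\max\{2,d\}$ and every $T\ge Hd$, the minimax regret is

$$\tilde\Theta\big(\sqrt{HdT}\big),$$

where returns lie in $[0,1]$ and the tilde hides a factor $\ln^{3/2}T$. To our knowledge, no such class-by-class rate was known for planning with an imperfect model.

The upper bound uses two ideas. The first is a randomized test that compares each wrong candidate region with its own correct part, so that the candidate pays only for the complexity it adds. This test needs independent data, which a learning planner does not produce. The second idea restores independence: logarithmically many copies of the test run in private, and each publishes its findings only when they are large enough to pay for a restart.

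Our results concern real experience. We assume exact search in the model, and the algorithm is not computationally efficient.

## 2 Background

### 2.1 The Unknown Uncertainty Problem Setting

An episode passes through finite state sets $\mathcal S_1,\dots,\mathcal S_{H+1}$, and each state has finitely many actions. A known reward $r(s)\ge0$ is collected in each state, with $\sum_h\max_{s\in\mathcal S_h}r(s)\le1$. The agent knows a stochastic model $\hat M(\cdot\mid s,a)$ and acts in an unknown environment $M(\cdot\mid s,a)$.

Each state-action pair has a known *feature* $z(s,a)$ in an arbitrary set $\mathcal Z$. The agent also knows a nonempty class $\mathcal B$ of subsets of $\mathcal Z$, called *regions*. One feature $\circ$ belongs to no region and marks trusted transitions. A tuple $B=(B_1,\dots,B_H)\in\mathcal B^H$ is *valid* if

$$M(\cdot\mid s,a)=\hat M(\cdot\mid s,a)\quad\text{whenever } s\in\mathcal S_h \text{ and } z(s,a)\notin B_h .$$

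Nothing is assumed about $M$ inside the regions. As usual in episodic problems, the region may depend on the step.

For a tuple $g=(g_1,\dots,g_H)$ of feature sets, the *pruned value* is $V_g=r$ on $\mathcal S_{H+1}$ and

$$V_g(s)=r(s)+\max_a\ \mathbf 1[z(s,a)\notin g_h]\sum_{s'}\hat M(s'\mid s,a)V_g(s'),\qquad s\in\mathcal S_h .$$

Operations on tuples are componentwise. If $g\subseteq B$, then $V_g\ge V_B$.

An offline agent that is told a valid $B$ can guarantee $V_B$. In general it cannot guarantee more, since every transition in a region might end the game.

The online agent plays $T$ episodes. Their start states $s^1,\dots,s^T\in\mathcal S_1$ are arbitrary, fixed in advance, and revealed one at a time. If $G_t$ is the return of episode $t$, the regret is

$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\big(V_B(s^t)-G_t\big).$$

For a given model, consider the best agent's worst-case regret over $M$, valid $B$ and start states. The *minimax regret* of $\mathcal B$ is the supremum of this quantity over models.

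### 2.2 Chain Length and Closed Sets

A *chain of length $k$* consists of features $z_1,\dots,z_k$ and regions $A_0,\dots,A_k\in\mathcal B$ such that

$$\{z_1,\dots,z_i\}\subseteq A_i\quad(i\le k),\qquad z_{i+1}\notin A_i\quad(i<k).$$

The *chain length* $d$ of $\mathcal B$ is the largest such $k$. It is a one-sided form of the combinatorial eluder dimension (Li et al. 2022). Unless stated otherwise, $1\le d<\infty$.

The *closure* $\mathrm{cl}(X)$ is the intersection of all regions containing $X$, or $\mathcal Z$ if there are none. A set is *closed* if it equals its closure. The *rank* $\rho(C)$ of a closed set is the largest $k$ for which there are closed sets $C_0\subsetneq\dots\subsetneq C_k=C$. Rank increases strictly under strict inclusion.

All ranks are at most $d+1$. Indeed, if $C_k\ne\mathcal Z$, choose $z_i\in C_i\setminus C_{i-1}$, a region $A_{i-1}\supseteq C_{i-1}$ that omits $z_i$, and a region $A_k\supseteq C_k$. These form a chain of length $k$. For tuples we write $\rho(g)=\sum_h\rho(g_h)$.

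## 3 Auditing a Single Step

We first treat one step of the horizon in isolation. An *auditor* receives at most $n$ pairs $(z_t,y_t)$ with $|y_t|\le1/2$. A positive $y_t$ is weak evidence that the model is wrong at $z_t$.

The auditor starts from a closed *base* $K_0$ and maintains a growing closed set $K$ of features that it has certified to lie in the error region. It records only pairs whose feature is not yet certified. Between rounds, a caller may replace $K$ by $\mathrm{cl}(K\cup X)$ for any set $X$.

A *suspect* is a pair $(R,C)$. Here $R$ is a set of recorded rounds, and $C$ is the closure of $K_0$ together with some recorded features. Each distinct set $C$ is counted once. The suspect *covers* a recorded round $t$ if

$$z_t\in C\qquad\text{and}\qquad z_t\in\mathrm{cl}\big(K_0\cup\{z_j:j\in R,\ j\le t\}\big).$$

The set $C$ is what the suspect proposes to certify. The set $R$ lets it start counting different parts of $C$ at different times.

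Fix $0<\theta\le1/(10n)$ and put $\Lambda=\ln(1/\theta)$. The weight of a suspect is

$$w(R,C)=\theta^{\,|R|+\rho(C)-\rho(K_0)}\prod_{t\text{ covered}}(1+y_t).$$

**Algorithm 1: Auditor with base $K_0$**

```
K ← K₀, with no records
function FEED(z, y)
    if z ∉ K then record (z, y)
    for each suspect (R, C), independently with probability min{1, w(R, C)}
        K ← cl(K ∪ C)                          // the suspect "fires"
```

### 3.1 Progress and Soundness

The first lemma says that little evidence can accumulate on uncertified features. It holds on every run, so the sets $Q_t$ may be chosen in hindsight.

**Lemma 1 (Progress).** *Suppose the auditor runs for $m\le n$ rounds. For all closed sets $K_0\subseteq Q_1\subseteq\dots\subseteq Q_m$,*

$$\sum_{t\text{ recorded},\ z_t\in Q_t}\ln(1+y_t)\ \le\ 3\Lambda\big(\rho(Q_m)-\rho(K_0)\big).$$

The second lemma says that certification is correct. Its failure probability does not involve the class.

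**Lemma 2 (Soundness).** *Let $B\supseteq K_0$ be closed. Suppose that the pairs $(z_t,y_t)$ are independent of each other and of the auditor's coins, that $\mathbb E[y_t\mid z_t]\le0$ whenever $z_t\notin B$, and that the caller's sets $X$ are not random. Then the probability that a suspect with $C\not\subseteq B$ ever fires is at most $6n^3\theta$.*

Both proofs are in Appendix A. They remain valid if the auditor skips additional rounds by a rule that depends only on $z_t$ and $K$.

### 3.2 A Consequence for Noisy Classification

The two lemmas already remove the factor $\ln|\mathcal F|$ from a standard learning problem.

**Corollary 1.** *Let $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ have combinatorial eluder dimension $d$, and let $f^*\in\mathcal F$. Inputs $x_1,\dots,x_n$ are fixed in advance. Their labels $Y_t\in\{\pm1\}$ are independent, with $f^*(x_t)\,\mathbb EY_t\ge\gamma>0$. There is a learner that in each round either predicts or requests the label, such that:*

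- *with probability at least $1-\delta$, all its predictions agree with $f^*$;*
- *its expected number of requests is $O(d\ln(2n/\delta)/\gamma^2)$.*

*Proof.* Take the graphs of the functions in $\mathcal F$ as regions. Their chain length is, by definition, the combinatorial eluder dimension. Let $B$ be the graph of $f^*$, and run an auditor with base $\mathrm{cl}(\emptyset)$ and $\theta=\delta/(10n^3)$.

If $(x_t,\sigma)\in K$ for some $\sigma$, predict $\sigma$ and skip the round. Otherwise request the label, and feed $z_t=(x_t,\sigma_t)$ and $y_t=\gamma\sigma_tY_t/2$, where $\sigma_t$ is an independent uniform sign.

Lemma 2 gives the first claim. Since $\ln(1+y)\ge y-y^2$, each request adds at least $\frac12(\gamma^2/2-\gamma^2/4)$ in expectation to the sum in Lemma 1 with $Q_t=B$. So the expected number of requests is at most $24\Lambda d/\gamma^2$. ∎

## 4 Audited Planning

The planner keeps a tuple $g$ of *banned* closed sets and acts greedily for $V_g$. It turns each episode into evidence, gives the evidence to auditors, and occasionally adopts what they have certified.

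Let $N=H(d+1)$, which bounds the rank of every tuple. Let $L$ be the least integer with $2^L>N$. The parameters are

$$n=T,\qquad \theta=\frac1{72HNT^4},\qquad \epsilon=\min\Big\{\frac1{16},\ 2(L+1)\sqrt{\Lambda N/T}\Big\}.$$

### 4.1 Evidence

Consider an episode $s_1,a_1,\dots,s_{H+1}$ with features $z_h=z(s_h,a_h)$ and return $G$. The planner's running forecast of the return is

$$X_h=\sum_{j<h}r(s_j)+V_g(s_h)\in[0,1].$$

Thus $X_1=V_g(s_1)$ and $X_{H+1}=G$. Define

$$\Delta_h=X_{h+1}-X_h,\qquad \kappa_h=1+8\epsilon(X_h-X_1),\qquad y_h=-\epsilon\kappa_h\Delta_h .$$

A drop in the forecast counts as evidence against the model. The factor $\kappa_h\in[1/2,3/2]$ cancels the accumulated variance of the episode.

**Lemma 3.** *(i) If $B$ is valid and $z_h\notin B_h$, then $\mathbb E[y_h\mid s_1,a_1,\dots,s_h,a_h]\le0$.*

*(ii) In every episode,*

$$\sum_{h:\,z_h\notin g_h}\ln(1+y_h)\ \ge\ \epsilon\big(V_g(s_1)-G\big)-4\epsilon^2 .$$

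*Proof.* If $z_h\in g_h$, then $\Delta_h=V_g(s_{h+1})\ge0$. Otherwise $\Delta_h$ is $V_g(s_{h+1})$ minus its mean under $\hat M$. Since $\kappa_h$ is positive and known before the transition, (i) follows.

For (ii), telescoping $(X_h-X_1)^2$ gives

$$\sum_{h=1}^H\big(\kappa_h\Delta_h+4\epsilon\Delta_h^2\big)=(G-X_1)+4\epsilon(G-X_1)^2\le G-X_1+4\epsilon .$$

The terms with $z_h\in g_h$ are nonnegative and can be dropped. Each remaining term satisfies

$$\ln(1+y_h)\ge y_h-y_h^2\ge-\epsilon\big(\kappa_h\Delta_h+4\epsilon\Delta_h^2\big).\qquad∎$$

### 4.2 Publication

One auditor per step would not meet the hypothesis of Lemma 2. Noise at one step affects the data at later steps. That data changes the bans, and the bans change all future data. Restarting the auditors after each change would restore independence, but could waste their partial evidence $N$ times.

We therefore use levels $i=0,\dots,L$, each with its own $H$ auditors. Write $K^i=(K^i_1,\dots,K^i_H)$ for the sets certified at level $i$. Each episode goes to a single random level. Level $i$ has no influence on play until it can raise the rank of $g$ by $2^i$. It then publishes its sets and restarts.

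**Algorithm 2: Audited Planning**

```
g ← (cl(∅), …, cl(∅))
for each level i and step h, create an auditor with base g_h
for t = 1, …, T
    search the model pruned by g, and play the episode greedily for V_g
    draw a level i_t uniformly from {0, …, L}
    for each h, FEED (z_h, y_h) to the step-h auditor of level i_t
    while some level i has ρ(Kⁱ) ≥ ρ(g) + 2ⁱ        // take the least such i
        g ← Kⁱ                                      // level i publishes
        replace the auditors of level i by new ones with bases g_1, …, g_H
        for every other level j, Kʲ ← cl(Kʲ ∪ g)
```

Let $g^t$ be the banned tuple during episode $t$. The next two lemmas are proved in Appendix B.

**Lemma 4.** *For every valid $B$, with probability at least $1-1/(4T)$ we have $g^t\subseteq B$ for all $t$.*

**Lemma 5.** *The forecasts exceed the returns by at most*

$$\mathbb E\sum_{t=1}^T\big(V_{g^t}(s^t)-G_t\big)\le4\epsilon T+\frac{15(L+1)^2\Lambda N}{\epsilon}.$$

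### 4.3 Regret Bound

**Theorem 1.** *For every model, environment, valid $B$ and sequence of start states, Algorithm 2 satisfies*

$$\mathrm{Reg}\le32(L+1)\sqrt{\Lambda NT}=O\big(\sqrt{HdT}\,\ln^{3/2}(2HdT)\big).$$

*Proof.* If $\epsilon=1/16$, the stated bound is at least $T$ and holds trivially. Otherwise, Lemma 4 gives $V_B\le V_{g^t}$ for all $t$, except on an event that contributes at most $1/4$ to the regret. By Lemma 5, the remainder is at most $15.5(L+1)\sqrt{\Lambda NT}$. ∎

### 4.4 Graded Uncertainty

The method can also discount doubtful transitions without banning them. For each $(s,a)$, fix nested nonempty sets $\mathcal P_0\subseteq\dots\subseteq\mathcal P_J$ of next-state distributions, where $\mathcal P_J$ contains all distributions. These can be balls around $\hat M$ under any measure of discrepancy, including expected squared distance between states.

Let $\mathcal U$ be a class of functions $\mathcal Z\to\{0,\dots,J\}$. Call $u\in\mathcal U^H$ valid if $M(\cdot\mid s,a)\in\mathcal P_{u_h(z(s,a))}$ for all $s\in\mathcal S_h$. Define $V_u$ by backing up the infimum of the expected next value over that set.

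Assign to each function $u_h$ the region $\{(z,j):u_h(z)>j\}$ in $\mathcal Z\times\{0,\dots,J\}$. Given $g$, let $q_h(z)$ be the least $j$ with $(z,j)\notin g_h$, or $J$ if there is none. Plan with $V_q$, and feed the feature $(z_h,q_h(z_h))$. Then:

- If $g$ lies inside the regions of $u$, then $q\le u$, so $V_q\ge V_u$.
- If the fed feature is outside the valid region, then $u_h(z_h)\le q_h(z_h)$, so $\Delta_h$ has nonnegative conditional mean.
- If the fed feature is in $g_h$, then $q_h(z_h)=J$, so $\Delta_h\ge0$.

Together with $X_h\in[0,1]$, these are the only properties of the search that the proofs use. Theorem 1 therefore holds against $V_u$, with $d$ the chain length of these regions.

## 5 Lower Bounds and Examples

### 5.1 Matching Lower Bounds

Call an agent a *sound pruner* if it acts greedily for some $V_{g^t}$ in each episode and, for every environment, valid $B$ and start sequence, keeps all $g^t\subseteq B$ with probability at least $3/4$. Algorithm 2 is a sound pruner.

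Call features $z_1,\dots,z_b$ *independent* if one region contains them all and, for each $i$, some region contains all of them except $z_i$. Independent features form a chain, so $b\le d$.

**Theorem 2.** *In each case below, there is a model on which the stated lower bound on worst-case regret holds.*

*(a) If $H\ge2$ and $T\ge Hd$, every agent has regret at least $\frac1{64}\sqrt{H\min\{d,\lfloor H/2\rfloor\}\,T}$.*

*(b) If there are $b$ independent features and $T\ge Hb\ge2$, every agent has regret at least $\frac1{64}\sqrt{HbT}$. This needs only one start state, and allows $d=\infty$.*

*(c) If $T\ge Hd$, every sound pruner has regret at least $\frac1{64}\sqrt{HdT}$.*

The proof is in Appendix C. Theorems 1 and 2(a) together give our main result.

**Theorem 3.** *There are universal constants $c,C>0$ such that, for every class with chain length $d$, every $H\ge\max\{2,d\}$ and every $T\ge Hd$, the minimax regret lies between*

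$$c\sqrt{HdT}\qquad\text{and}\qquad C\sqrt{HdT}\,\ln^{3/2}T .$$

### 5.2 Examples

Table 1 lists the resulting rates for $T\ge Hd$.

| Error regions | Chain length | Minimax regret, up to logarithms | Horizons |
|---|---|---|---|
| Zero sets of nonzero polynomials of degree at most $p$ on $\mathbb R^m$ | $\binom{m+p}{p}-1$ | $\sqrt{\binom{m+p}{p}HT}$ | $H\ge2$ |
| Conjunctions of literals on $m$ bits | $m+1$ | $\sqrt{mHT}$ | $H\ge2$ |
| Rectangles in an $m\times m$ grid | $2m-1$ | $\sqrt{mHT}$ | $H\ge m\ge2$ |
| Half-planes in an $m\times m$ grid | $m^2$ | $m\sqrt{HT}$ | $H\ge m^2\ge4$ |

*Table 1: Minimax rates for four classes of error regions.*

For polynomials, chains and independent sets both consist of points whose monomial vectors are linearly independent and do not span. For conjunctions, each enlargement of a nonempty subcube frees a coordinate, and the $m$ unit vectors are independent. Theorem 2(b) applies to these two rows.

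Each enlargement of a nonempty rectangle increases its width plus its height. A half-plane in a generic direction sweeps through the grid one cell at a time. Theorem 2(a) applies to these two rows.

The last row shows that having few parameters is not enough. At long horizons, knowing that each error region is a half-plane is no more useful, up to logarithms, than knowing that it is some set of cells.

### 5.3 Uncertainty Versus Dynamics

Theorem 1 supports the view that uncertainty can be easier to learn than dynamics. It holds even when the real transitions inside the regions have no structure and no state is ever visited twice, so that there is no hope of learning them.

However, the advantage does not come from uncertainty being a scalar. Suppose the real next state differs from the model's by $\langle v,z\rangle$ for an unknown nonzero $v\in\mathbb R^2$. Two noiseless transitions with linearly independent features determine the dynamics. The error regions are complements of lines through the origin, and this class has independent sets of every size. By Theorem 2(b) with $b=\lfloor T/H\rfloor$, an agent that knows only the class of regions has worst-case regret $\Omega(T)$. Describing errors by their location alone can discard the structure that made them learnable.

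## 6 Related Work

The closest planning results count individual errors. Jiang (2018) introduced the penalized model and gave sample bounds polynomial in the number of wrong state-action pairs. He also showed that one wrong pair can make a simulator useless for finding the true optimum, which motivates the benchmark $V_B$. Lim, Xu, and Mannor (2013) test individual transitions for adversarial behavior, and Qu et al. (2024) identify shifted transitions in tabular problems under a separation condition. CMAX (Vemula et al. 2020) treats deterministic systems and generalizes through metric balls.

LaGrassa and Kroemer (2022) learn regions of model reliability empirically. Dam et al. (2026) analyze robust tree search with given ambiguity sets. Appel and Kosoy (2025) study regret against maximin values in a general framework, with upper and lower bounds that do not match.

Eluder dimension bounds for noisy problems typically multiply the dimension by a log-cardinality, a metric entropy or an online regression regret (Russo and Van Roy 2013; Osband and Van Roy 2014; Foster et al. 2021; Sekhari et al. 2023; Huang et al. 2023; Bakhtiari et al. 2026). Those results cover real-valued classes and often allow adaptively chosen contexts. We remove the second factor for set systems, with start states fixed in advance. Theorem 2(c) follows the pattern of the eluder lower bound of Foster et al. (2021).

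Several of our ingredients have earlier sources:

- The noiseless form of the auditor is the closure algorithm (Helmbold, Sloan, and Warmuth 1990).
- Its weights are products of bets, as in game-theoretic testing (Shafer and Vovk 2019).
- The sparsification theorem of Brakensiek and Guruswami (2025) suggested that chain length alone could control sampling error.
- Splitting data into layers to keep it independent goes back to Auer (2002). Our publication schedule resembles the hierarchy of hidden estimators of Woodruff and Zhou (2021).
- Lemma 3(ii) is a pathwise form of the total variance argument (Azar, Munos, and Kappen 2013).

## 7 Conclusion and Future Work

Chain length determines, up to logarithms, the cost of learning where a model is wrong. For every class of error regions, the optimal regret is $\tilde\Theta(\sqrt{HdT})$ at long horizons, and the same rate is optimal for sound pruners at all horizons.

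Our results leave four questions open:

1. For unrestricted agents and $H\ll d$, our bounds match only when the class has an independent set of size comparable to $d$.
2. If the region is known to be the same at every step, Theorem 1 still applies, but we do not know whether its factor $\sqrt H$ is needed.
3. Lemma 2 uses independence, so the analysis does not cover start states chosen in response to past trajectories.
4. The auditor enumerates exponentially many suspects. Corollary 1 includes learning parities with noise, so an efficient version for all classes seems unlikely. One may exist for particular classes.

## Appendix A: Proofs for the Auditor

### Proof of Lemma 1

Call a recorded round $t$ *marked* if $z_t\in Q_t$. We follow one suspect through time, starting from $(R,C)=(\emptyset,K_0)$. At each marked round with $z_t\notin C$, add $t$ to $R$ and replace $C$ by $\mathrm{cl}(C\cup\{z_t\})$.

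After round $t$,

$$C=\mathrm{cl}\big(K_0\cup\{z_j:j\in R,\ j\le t\}\big)\subseteq Q_t .$$

If $t$ is recorded, this set contains $z_t$ exactly when $t$ is marked. So the suspect always covers exactly the marked rounds so far.

Its weight starts at $1$ and changes only at marked rounds. It never exceeds $3/2$:

- If $z_t\notin C$, then both $|R|$ and $\rho(C)$ increase. The weight is multiplied by at most $\frac32\theta^2<1$.
- If $z_t\in C$, then $C\not\subseteq K$, because the round was recorded. So $t>1$, and the suspect did not fire after the previous round. Its weight was therefore below $1$, and is now below $3/2$.

If no round is marked, the sum in the lemma is zero. Otherwise let $k=\rho(C)-\rho(K_0)$ at the end. Then $1\le|R|\le k\le\rho(Q_m)-\rho(K_0)$, and

$$\sum_{t\text{ marked}}\ln(1+y_t)\le\ln(3/2)+2\Lambda k\le3\Lambda k .\qquad∎$$

### Proof of Lemma 2

Call a suspect *true* if $C\subseteq B$, and *false* otherwise. Consider an ideal auditor with the same inputs and coins, in which false suspects are prevented from firing. It agrees with the actual auditor until a false suspect first fires.

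Let $S_t$ and $F_t$ be the total weights of the true and false suspects after round $t$ of the ideal run. The probability in the lemma is at most $\sum_{t\le n}\mathbb EF_t$. The rest of the proof concerns the ideal run.

**Step 1: $\mathbb ES_t\le3n$.** We have $S_0=1$. Suppose round $t$ is recorded. This changes the weights of existing suspects and creates new ones.

Let $W_t$ be the total weight, before this round, of the true suspects with $z_t\in C$. The existing true suspects gain at most $W_t/2$ in total.

To a new suspect $(R',C')$ assign the *parent* $(R'\setminus\{t\},C^-)$, where $C^-$ is the closure of $K_0$ and the earlier recorded features in $C'$. The parent is an existing suspect and covers the same earlier rounds. It is true if the new suspect is true.

The set $C'$ is either $C^-$ or $\mathrm{cl}(C^-\cup\{z_t\})$, so each parent has at most three new suspects. Each of these has a larger $|R|$ or a larger rank, and so has at most $\frac32\theta$ times its parent's previous weight. Hence, in every round,

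$$S_t\le(1+5\theta)S_{t-1}+\tfrac12W_t\,\mathbf 1[t\text{ recorded}].$$

For $t=1$ the last term is zero. For $t>1$, round $t$ can be recorded only if none of the suspects counted in $W_t$ fired after round $t-1$. Those coins are independent of the weights and of $z_t$, so this has conditional probability at most $e^{-W_t}$. Since $xe^{-x}\le1$,

$$\mathbb ES_t\le(1+5\theta)\,\mathbb ES_{t-1}+\tfrac12 .$$

As $5\theta n\le1/2$, this gives $\mathbb ES_t\le e^{1/2}(1+n/2)\le3n$.

**Step 2: $\mathbb EF_t\le2n\theta\,\mathbb ES_t$.** Let $\mathcal I$ be generated by all the features, all the coins, and those $y_j$ for which $z_j\in B$.

True suspects cover only rounds with features in $B$, and only true suspects fire. By induction on time, $\mathcal I$ determines the certified sets, the recorded rounds, the collection of suspects, and the weights of the true suspects. Given $\mathcal I$, the remaining $y_j$ are independent with nonpositive means.

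For a false suspect $(R,C)$, let $D$ be the closure of $K_0$ and the recorded features in $C\cap B$. Then $D\subseteq C\cap B$, so $(R,D)$ is a true suspect. It covers exactly those rounds covered by $(R,C)$ whose features lie in $B$. Therefore

$$\mathbb E[w(R,C)\mid\mathcal I]\le\theta^{\rho(C)-\rho(D)}\,w(R,D).$$

We can pass from $D$ to $C$ by adding recorded features one at a time, each outside the current closure. If this takes $k$ additions, then $1\le k\le\rho(C)-\rho(D)$. For a fixed $D$, at most $n^k$ sets can be reached by $k$ additions. Summing over the false suspects gives

$$\mathbb E[F_t\mid\mathcal I]\le S_t\sum_{k\ge1}(n\theta)^k\le2n\theta\,S_t .$$

The two steps give $\sum_{t\le n}\mathbb EF_t\le6n^3\theta$. ∎

## Appendix B: Proofs for Audited Planning

A *generation* is a group of $H$ auditors created together at one level. Each publication by level $i$ raises $\rho(g)$ by at least $2^i$, and $\rho(g)\le N$. So the while loop terminates, level $i$ has at most $1+N/2^i$ generations, and level $L$ has only one. There are at most $L+1+N\le3N$ generations in total.

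The tuples $g$ and $K^i$ only grow, including across restarts. At the start of every episode,

$$g\subseteq K^i\quad\text{and}\quad\rho(K^i)<\rho(g)+2^i\qquad\text{for all }i.\tag{1}$$

In particular, $K^0=g$.

### Proof of Lemma 4

Condition on the history up to the creation of a generation at level $i$, and suppose its bases lie inside $B$. Consider a modified run in which level $i$ never publishes again. The two runs agree throughout the lifetime of this generation, including its last firings.

Generate each later trajectory from its own independent random seed. Condition further on all the level assignments, on the seeds of episodes assigned to other levels, and on the coins of those levels.

In the modified run, episodes assigned to level $i$ affect only level $i$. Since the start states are fixed in advance, the conditioning determines the entire evolution of $g$. The trajectories assigned to level $i$ are therefore independent, and each follows a fixed policy from a fixed start state.

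The step-$h$ auditor thus receives at most $T$ independent pairs, and the sets added by its caller are not random. By Lemma 3(i), its pairs satisfy the mean condition of Lemma 2 for $B_h$. So the probability that it fires a suspect with $C\not\subseteq B_h$ is at most $6T^3\theta$.

Until the first such firing anywhere in the actual run, all certified sets, banned sets and bases lie inside $B$. Hence that first firing occurs in a generation of the kind just considered. A union bound over the generations, in order of creation, and over the steps gives failure probability at most

$$3N\cdot H\cdot6T^3\theta=\frac1{4T}.\qquad∎$$

### Proof of Lemma 5

At the start of each episode, define

$$Q^i_h=\bigcap_{j>i}K^j_h\quad(i<L),\qquad Q^L_h=\mathcal Z .$$

These sets are closed, contain $g_h$, and grow with time. A feature in $g_h$ lies in none of the sets $Q^i_h\setminus K^i_h$. A feature outside $g_h=K^0_h$ lies in exactly one, given by the largest $i$ for which it is outside $K^i_h$.

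Write $(z_{t,h},y_{t,h})$ for the evidence from episode $t$. Using the sets at the start of that episode, let

$$\ell_t(i)=\sum_h\mathbf 1\big[z_{t,h}\in Q^i_h\setminus K^i_h\big]\ln(1+y_{t,h}).$$

Lemma 3(ii) gives

$$\sum_{i=0}^L\ell_t(i)\ge\epsilon\big(V_{g^t}(s^t)-G_t\big)-4\epsilon^2.\tag{2}$$

Consider a generation at level $i<L$ that receives at least one episode. Let $g'$ be its tuple of bases, and let $g''$ be the banned tuple during the last episode it receives. At the start of that episode, (1) gives

$$\rho(Q^i)\le\rho(K^{i+1})\le\rho(g'')+2^{i+1}.$$

Apply Lemma 1 to each auditor of the generation, with the sets $Q^i_h$, and sum over $h$. The sum of $\ell_t(i)$ over the episodes that the generation receives is at most

$$3\Lambda\big(2^{i+1}+\rho(g'')-\rho(g')\big).$$

The next generation's bases contain $g''$, so the rank differences sum to at most $N$ over all generations of this level. Also $2^{i+1}\le2^L\le2N$. Hence, on every run,

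$$\sum_{t:\,i_t=i}\ell_t(i)\le3\Lambda\big(2^{i+1}(1+N/2^i)+N\big)\le15\Lambda N .$$

The same bound holds for $i=L$, which has one generation and $\rho(Q^L)\le N$.

The level $i_t$ is uniform and independent of the vector $(\ell_t(0),\dots,\ell_t(L))$. Therefore

$$\mathbb E\sum_t\sum_{i=0}^L\ell_t(i)=(L+1)\,\mathbb E\sum_t\ell_t(i_t)\le15(L+1)^2\Lambda N .$$

Combine this with (2) and divide by $\epsilon$. ∎

## Appendix C: Proof of the Lower Bounds

Fix $0<\eta\le1/8$. An *arm* $(h,z)$ is an action at a start state that enters its own track of states, with no further choices. Its transition at step $h$ has feature $z$. In the model, this transition leads to a winning branch with probability $1/2+\eta$, and otherwise to a losing branch. The winning branch pays $1$ in the last layer, and all other rewards are zero. The arm's other transitions are deterministic and have feature $\circ$.

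In the environment, an arm is either *intact*, meaning that it agrees with the model, or *broken*, meaning that it wins with probability $1/2$. Arms are intact unless stated otherwise. Episodes left over after division into phases start from a state where no reward is available.

We use the standard bandit argument (Auer et al. 2002).

**Lemma 6.** *Suppose that one of $m\ge2$ arms, chosen uniformly, is intact and the rest are broken. If $\eta^2n\le m/32$, then over $n$ episodes every agent loses at least $\eta n/4$ in expectation relative to the intact arm.*

*Proof.* Let $n_j$ count the pulls of arm $j$. Write $\mathbb E_j$ for the case where arm $j$ is intact, and $\mathbb E_0$ for the case where all arms are broken. One pull of arm $j$ contributes at most $4\eta^2$ to the relative entropy between these cases. By Pinsker's inequality,

$$\mathbb E_jn_j\le\mathbb E_0n_j+n\sqrt{2\eta^2\,\mathbb E_0n_j}.$$

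The average over $j$ is at most $n/m+n\sqrt{2\eta^2n/m}\le3n/4$. ∎

Let $z_1,\dots,z_d$ and $A_0,\dots,A_d$ form a chain.

### Proof of Theorem 2(a)

Put $k=\min\{d,\lfloor H/2\rfloor\}$, $n=\lfloor T/k\rfloor$ and $\eta=\frac18\sqrt{Hk/T}$. For every $\ell\le k$ and every sequence of $\ell-1$ distinct steps, the model has a start state. That state offers the arm $(h,z_\ell)$ for each step $h$ not in the sequence.

Draw distinct steps $j_1,\dots,j_k$ uniformly at random. Set $B_{j_\ell}=A_{\ell-1}$ for $\ell\le k$, and $B_h=A_d$ at all other steps. Phase $\ell$ consists of $n$ episodes from the start state indexed by $(j_1,\dots,j_{\ell-1})$. At that state, the arm $(j_\ell,z_\ell)$ is intact and the others are broken.

The tuple $B$ is valid. Indeed, the step of a broken arm in phase $\ell$ has region $A_i$ for some $i\ge\ell$, and this region contains $z_\ell$. Since $z_\ell\notin A_{\ell-1}$, the benchmark value in each phase is $1/2+\eta$.

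Given $j_1,\dots,j_{\ell-1}$ and all earlier observations, $j_\ell$ is uniform over $m=H-\ell+1\ge\max\{2,H/2\}$ steps. Also $\eta^2n\le H/64\le m/32$. So Lemma 6 applies in each phase, and the average regret is at least

$$\frac{k\eta n}4\ge\frac{\eta T}8=\frac{\sqrt{HkT}}{64}.$$

Some fixed choice of $j_1,\dots,j_k$ attains this average. ∎

### Proof of Theorem 2(b)

Here let $z_1,\dots,z_b$ be the independent features, and put $\eta=\frac18\sqrt{HbT^{-1}}$. A single start state offers all $Hb$ arms $(h,z_i)$. Choose one arm $(h,z_i)$ uniformly to be intact, and break the rest.

Let $B_h$ be a region that contains all these features except $z_i$. At every other step, use a region that contains all of them. This tuple is valid, and its value is $1/2+\eta$. Lemma 6 gives regret at least $\eta T/4\ge\frac1{64}\sqrt{HbT}$. ∎

### Proof of Theorem 2(c)

Put $n=\lfloor T/(Hd)\rfloor$ and $\eta=\frac18\sqrt{Hd/T}$. There are $Hd$ phases of $n$ episodes, indexed by the pairs $(h,\ell)$ in lexicographic order. The start state of phase $(h,\ell)$ offers the arm $(h,z_\ell)$ and a fully trusted alternative that wins with probability $1/2+\eta/2$.

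Let $M_0$ be the environment in which every arm $(h,z_\ell)$ is broken. The tuple $(A_d,\dots,A_d)$ is valid for $M_0$. Against this tuple, the regret is $\eta/2$ times the expected number of pulls of broken arms.

Fix a phase $(h,\ell)$, and let $M_1$ break only the arms of earlier phases. The tuple with $A_{\ell-1}$ at step $h$ and $A_d$ elsewhere is valid for $M_1$, and it omits $z_\ell$ at step $h$. So in $M_1$, a sound pruner pulls the arm $(h,z_\ell)$ throughout the phase with probability at least $3/4$.

Up to the end of this phase, the relative entropy between the observations under $M_0$ and $M_1$ is at most $4\eta^2n\le1/16$. By Pinsker's inequality, the same event has probability at least $1/2$ in $M_0$. Summing over the phases, the regret in $M_0$ is at least

$$\frac\eta2\cdot\frac{Hdn}2\ge\frac{\eta T}8=\frac{\sqrt{HdT}}{64}.\qquad∎$$
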